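# The Price of Draining in Persistent Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one agent that patrols finitely many targets in the plane and reduces their growing uncertainties with a sensor of finite range. A common design rule requires the agent to drain a target, that is, to bring its uncertainty to zero, at every visit. We ask by what factor this rule can increase the optimal average uncertainty. Let $\rho<1$ be the total load and $\kappa$ the ratio of the largest to the smallest sensing range. We prove that the factor is $O(\kappa+(1-\rho)^{-2})$, regardless of the number, positions and weights of the targets. Three targets suffice for the lower bounds $1+\rho^2/(1-\rho)^2$ and $\rho\kappa/54$. The upper bound is therefore tight for a common range at every load, and for arbitrary ranges at all loads bounded away from zero.

## I. Introduction

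In Persistent Monitoring (PM), a mobile sensor repeatedly visits locations at which uncertainty builds up over time [1], [2]. Minimizing the average uncertainty over all trajectories is difficult, so planners restrict the search. One restriction is to drain each target whenever it is visited. Hall, Beaver, Cassandras and Andersson [3] impose it in a planar model with distance-dependent sensing and build a bilevel scheme on it. They suggest relaxing the rule as an extension, without estimating the possible gain.

The rule is known to be harmless in several special settings. For a single agent on a graph, it is optimal within a class of threshold policies [4], and this is the basis of the cycle constructions in [5]. In polling theory it is called exhaustive service. It is optimal for symmetric costs [6], and in the fluid model with a prescribed cyclic order and separable convex costs [7, Prop. 4.1]. For orders with repeated visits, the policies of [7] allow partial service. The analogue in lot scheduling is the zero-switch rule [8]. Competitive ratios for on-line polling are studied in [9], but they concern unweighted completion times and grow with the number of queues. We know of no earlier bound on the loss caused by the rule itself when the route is free and the targets are heterogeneous, even for targets of zero range.

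In this paper we bound that loss. The difficulty is that draining removes the agent's control over the amount of work done at a visit. A long absence forces a long visit, which is in turn a long absence from every other target. Our contributions are

1. Theorem 1, which shows that heavy load and unequal sensing ranges can each make the loss arbitrarily large, and
2. Theorem 2, which shows that the loss is bounded in terms of these two quantities alone, and that their effects add.

Sec. II states the problem, and Sec. III proves the lower bounds. Sec. IV cuts an arbitrary periodic trajectory into excursions. Sec. V analyzes schedules built from random requests. Sec. VI combines these tools into a draining trajectory, and Sec. VII lists what remains open.

## II. Problem Formulation

We use the model of [3]. The agent's position $s(t)\in\mathbb R^2$ satisfies $\|\dot s\|\le1$. There are $M\ge2$ targets. Target $i$ has position $x_i$, range $r_i$, open sensing disc $D_i$ and sensing function
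$$p_i(s)=\max\{0,\,1-\|s-x_i\|^2/r_i^2\}.$$
Its uncertainty obeys $\dot R_i=A_i-B_ip_i(s)$, except that $\dot R_i=0$ when $R_i=0$ and this expression is negative. Here $0<A_i<B_i$. We write
$$\rho_i=\frac{A_i}{B_i},\quad \rho=\sum_i\rho_i,\quad \varepsilon=1-\rho,\quad r=\min_i r_i,\quad \kappa=\max_i\frac{r_i}{r}.$$

**Assumptions.** The discs $D_i$ are pairwise disjoint, and $\rho<1$.

A *cycle* is a periodic solution $(s,R)$, with period $T$. Let $X_i=R_i/A_i$ and let $G_i$ be its time average. The average uncertainty is $J=\sum_iA_iG_i$. A *visit* to $i$ is a maximal time interval on which $s\in D_i$. A cycle is *draining* if $R_i$ vanishes at some time in every visit to $i$, for all $i$. Sums over visits or other time intervals are taken over one period.

**Problem.** Find the least number $\Pi(\rho,\kappa)$ such that every instance with load $\rho$ and range ratio at most $\kappa$ satisfies
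$$\inf_{\text{draining cycles}}J\le\Pi(\rho,\kappa)\inf_{\text{all cycles}}J .$$

The *work rate* $v_i=\rho_i(1-\dot X_i)$ satisfies $0\le v_i\le p_i(s)$, and its integral over a period is $\rho_iT$. The *waste rate* $1-\sum_iv_i$ is nonnegative and has integral $\varepsilon T$. Conversely, any periodic path with $\int_0^Tp_i\ge\rho_iT$ has the periodic solution
$$X_i(t)=\max_{t-T\le t'\le t}\int_{t'}^t(1-p_i/\rho_i)\le T. \tag{1}$$
An interval of length $t$ spent outside $D_i$ contributes at least $t^2/2$ to $\int X_i$. The speed limit gives $X_i\ge\operatorname{dist}(s,D_i)$.

A *stop* is a rest at a point of some $D_j$. It *delivers* its duration times $p_j(s)$. We define the concave function $\omega_j(w)=\min\{\sqrt{r_jw},r_j\}$.

**Lemma 1.** (a) *Consider a periodic path with designated stops in $D_j$. Suppose each delivers at least $\rho_jt$, where $t$ is the time from the end of the previous stop to its own end. Then there is a periodic $X_j$ that vanishes at the end of each stop, and $\int X_j\le\sum t^2/2$.*

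(b) *From any point of $\partial D_j$, the agent can make a stop delivering at least $w$ and return within time $w+3\omega_j(w)$. We call this a dip.*

*Proof.* (a) Let the stop last $\tau\le t$, so that $p_j\ge\rho_j$ there. If $X_j=0$ after the previous stop, then $X_j\le t-\tau$ at the start of this one. It then falls at rate $p_j/\rho_j-1$ until it vanishes, and $(p_j/\rho_j-1)\tau\ge t-\tau$. The integral bound follows from $\dot X_j\le1$.

(b) Move radially to depth $\omega=\omega_j(w)$, where $p_j\ge\omega/r_j$. Rest for $wr_j/\omega\le w+\omega$ and move back. ∎

## III. Instances Where Draining Is Expensive

In a draining cycle every visit to $j$ reaches the set $\{p_j\ge\rho_j\}$, so there are finitely many visits per period. Since $\dot X_j\ge1-1/\rho_j$,
$$\text{an absence of length } a \text{ from } D_j \text{ is followed by a visit of length at least } \frac{\rho_ja}{1-\rho_j}. \tag{2}$$
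Both examples have three targets. We take $A_1=1$ and let $A_2,A_3\to0$ with the loads fixed, so it suffices to compare the values of $G_1$.

**Proposition 1.** $\Pi(\rho,1)\ge1+\rho^2/(1-\rho)^2$.

*Proof.* Let all ranges be $r=1/k$ for a large integer $k$. Put $x_1=(0,0)$, $x_2=(-3r,0)$ and $x_3=(\tfrac12+2r,0)$. Let $\rho_1=\rho_3=\nu$ and $\rho_2=\rho-2\nu>0$, with $\nu\le\varepsilon/12$.

Consider a draining cycle. Call a maximal interval outside $D_1\cup D_2$ a *trip* if it contains a visit to 3. A trip that does work $w$ has length $\ell\ge1+w$, so $\ell^2\ge4w$ and $\sum\ell^2\ge4\nu T$. Every trip lies in an absence from $D_2$. By (2), the squared lengths of the visits to 2 sum to at least $4\nu T\alpha^2$, where $\alpha=\rho_2/(1-\rho_2)$. Trips and visits to 2 are disjoint intervals outside $D_1$. Hence $G_1\ge2\nu(1+\alpha^2)$.

Now drop the rule and take $T=1/\nu$. The agent goes from $x_1$ to $x_3$, stops for one time unit and returns, which takes $a=2+4r$. It then stops at $x_1$ for $\nu a/(1-\nu)$. The rest of the period is cut into $k$ equal parts. In each part the agent goes to $x_2$, stops, returns, and spends the last fraction $\nu$ of the part at $x_1$.

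The total time at $x_2$ is $(1-\nu)T-a-6\ge\rho_2T$. By (1) and Lemma 1(a) we obtain a cycle with
$$G_1\le\frac{\nu a^2}{2(1-\nu)^2}+\frac T{2k}.$$
Let $k\to\infty$ and then $\nu\to0$. ∎

At $\rho=0.9$ this bound equals 82. The second example relies on the finite range: the agent can travel far inside a large disc while keeping that target's uncertainty at zero.

**Proposition 2.** $\Pi(\rho,\kappa)\ge\rho\kappa/54$.

*Proof.* Let $x_1=(0,0)$ and $r_1=\kappa$. Place targets 2 and 3 at $(\pm(\kappa+2),0)$ with range 1. Let $\rho_1=\nu$ and $\rho_2=\rho_3=(\rho-\nu)/2$, where $\nu\to0$.

Suppose a draining cycle crosses between $D_2$ and $D_3$ a total of $m$ times per period. It spends at most $(\varepsilon+\nu)T$ outside these two discs, so $2\kappa m\le(\varepsilon+\nu)T$. There are $m$ absences from one of the two discs that contain a visit to the other. They cover the period, so their squared lengths sum to at least $T^2/m$. By (2),
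$$G_1\ge\frac{\rho_2^2T}{2m}\ge\frac{\rho_2^2\kappa}{\varepsilon+\nu}\longrightarrow\frac{\rho^2\kappa}{4\varepsilon}.$$

Without the rule, we use the segment with endpoints $(\pm(\kappa-1),0)$, on which $p_1\ge1/\kappa$. A *loop* goes from an endpoint to the adjacent small target, stops for $w=12/\varepsilon$, returns, and waits until $X_1=0$. It takes $w+6+o(1)$ as $\nu\to0$. Perform $k$ loops on each side in a period $T=kw/\rho_2$.

The loops occupy a fraction $\rho(1+\varepsilon/2)+o(1)<1$ of the period. For large fixed $k$, the remaining time suffices to traverse the segment twice. All of that time is spent on the segment, with $X_1=0$. Thus
$$G_1\le\frac{\rho(w+6)^2}{2w}+o(1)\le\frac{27\rho}{2\varepsilon}+o(1).\qquad∎$$

Together the propositions give our first result.

**Theorem 1.** *For all $0<\rho<1$ and $\kappa\ge1$,*
$$\Pi(\rho,\kappa)\ge\max\Big\{1+\frac{\rho^2}{(1-\rho)^2},\ \frac{\rho\kappa}{54}\Big\}.$$

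## IV. Decomposing a Cycle into Excursions

We now fix an arbitrary cycle and number the targets so that $G:=G_1\le G_2\le\dots\le G_M$. The symbol $\lesssim$ hides absolute constants, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

Let $K=\{p_1\ge\rho_1/2\}$. Outside $K$ we have $\dot X_1\ge\frac12$, so the cycle meets $K$. An *excursion* is a maximal time interval outside $K$ that contains a visit to some $j\ge2$. Let $\ell_e$ be the length of excursion $e$, let $u_e\le\ell_e$ be its waste, and let $w_{ej}$ be its work on $j$. In this section, sums over $j$ run over $j\ge2$.

**Lemma 2.** *The excursions have the following properties.*

(a) *$\sum_e\ell_e^2\le4GT$, $\ \sum_eu_e\le\varepsilon T$, and $u_e\ge\rho_1r_1/4$. In particular, there are finitely many.*

(b) *$\sum_jw_{ej}\le\ell_e$ and $\sum_jr_jw_{ej}\le\ell_e^2/2$. Hence $\sum_j\rho_jr_j\le2G$.*

(c) *$\sum_j\omega_j(w_{ej})\le4u_e$.*

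(d) *Some path of length at most $4\pi u_e$ starts on $\partial D_1$, enters no disc, and touches every disc visited during $e$. We call it the track of $e$.*

*Proof.* The first bound in (a) follows from $\dot X_1\ge\frac12$, and the second from the total waste. An excursion crosses the annulus $D_1\setminus K$ twice. This annulus has width at least $\rho_1r_1/4$, and the waste rate there is at least $\frac12$.

At depth $z$ in $D_j$ we have $p_j\le2z/r_j$. A visit of length $t$ therefore does work at most $\min\{t,t^2/(2r_j)\}$, which gives (b).

At points of $D_j$ at distance at least $r_j/2$ from $x_j$, the waste rate is at least $\frac14$. So a visit of length $t$ wastes at least $\frac14\min\{t,r_j\}$. This and the subadditivity of $\omega_j$ give (c).

For (d), keep the part of the excursion between its first and last times on $\partial D_1$. Replace every visit in that part, including visits to 1, by the shorter boundary arc. The arc has length at most $\pi\min\{t,r_j\}$ and meets no open disc. Outside the discs the waste rate is 1. ∎

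The cycle may do very uneven amounts of work on a target. We next replace them by one standard amount $c_j$, done with a suitable probability.

**Lemma 3.** *Take finitely many disjoint time intervals $e$ per period that contain all visits to $j$. Let $\ell_e$ be their lengths and $w_{ej}$ their works on $j$. Define*
$$P_j=\frac1T\sum_e\Big(\frac{w_{ej}}{\rho_j}\Big)^2,\qquad c_j=\rho_jP_j,\qquad\sigma_{ej}=\min\Big\{1,\frac{w_{ej}}{c_j}\Big\}.$$
*Then*
$$\frac3{4P_j}\le\frac1T\sum_e\sigma_{ej}\le\frac1{P_j},\qquad P_j\le4G_j+\frac2T\sum_e\ell_e^2 .$$

*Proof.* The numbers $y_e=w_{ej}/c_j$ satisfy $\sum y_e=\sum y_e^2=T/P_j$. The first claim follows from $y-y^2/4\le\min\{1,y\}\le y$.

For $t\in e$, let $a(t)$ be the integral of $v_j/\rho_j$ from $t$ to the end of $e$. Since $X_j\ge0$ at that end, $X_j(t)\ge(a(t)-\ell_e)_+$. Periodicity gives $\int X_j\dot X_j=0$, so
$$TG_j=\int_0^TX_j\,\frac{v_j}{\rho_j}\ge\frac12\sum_e\Big(\frac{w_{ej}}{\rho_j}-\ell_e\Big)_+^2 .$$
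Now use $a^2\le2\ell^2+2(a-\ell)_+^2$. ∎

Unless stated otherwise, we apply Lemma 3 to the excursions. Concavity gives $\sigma_{ej}\omega_j(c_j)\le\omega_j(w_{ej})$. With Lemma 2 we obtain
$$P_j\le12G_j,\qquad\sum_j\rho_j^2P_j\le4G,\qquad\sum_j\frac{\omega_j(c_j)}{P_j}\le6\varepsilon. \tag{3}$$

A *copy* of $e$ marks each $j$ independently with probability $\sigma_{ej}$. Let $Z_e^*$ be the sum of $c_j+\omega_j(c_j)$ over the marked targets. Its mean is at most $5\ell_e$. Adding the variances gives
$$\frac1T\sum_e\mathbb E(Z_e^*)^2\le100G+2\sum_j(\rho_j^2P_j+\rho_jr_j)\le112G. \tag{4}$$

A *sample of size $h$* contains a Poisson number of copies of each excursion, with mean $h/T$, all choices being independent. It marks $j$ with probability $q_j=1-\exp(-\frac hT\sum_e\sigma_{ej})$, so
$$\tfrac12\min\{1,h/P_j\}\le q_j\le h/P_j. \tag{5}$$
If a quantity $Z_e\ge0$ is attached to each copy of $e$, its sum over the sample satisfies
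$$\Big\|\sum Z\Big\|_2\le\frac hT\sum_e\mathbb EZ_e+\Big(\frac hT\sum_e\mathbb EZ_e^2\Big)^{1/2}. \tag{6}$$

We also need a form of the classical bound on spanning trees by fractional connectivity [10].

**Lemma 4.** *Let a random path start at a fixed point of a finite set and pass through each of its points with probability at least $\frac12$. Then the set has a closed tour of length at most 8 times the expected length of the path.*

*Proof.* Let $f$ be the distance to the set and $n(t)$ the number of components of $\{f<t\}$. By Kruskal's algorithm, a minimum spanning tree has length $2\int_0^\infty(n(t)-1)\,dt$. For almost every $t$ the components have disjoint boundaries, so the path meets $\{f=t\}$ at least $(n(t)-1)/2$ times in expectation. The integral over $t$ of the number of meetings is the variation of $f$ along the path, which is at most the path's length. Doubling the tree gives the tour. ∎

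## V. Scheduling Random Requests

This section involves no geometry. We study a random polling scheme in the spirit of [11], in which the targets requested together may be arbitrarily correlated.

Let $F$ and $U$ be disjoint sets of targets with weights $\mu_j>0$, and put
$$\gamma=1-\sum_{j\in F}\mu_j,\qquad\eta=\gamma-\sum_{j\in U}\mu_j>0.$$
A *lap* is a fixed sequence of moves of total duration $L$, with one stop of adjustable duration for each $j\in F$. A *request* is a random pair $(S,d)$ with $S\subseteq U$, $d\ge d_0>0$, $\|d\|_2<\infty$ and $q_j=\mathbb P(j\in S)>0$ for $j\in U$. For nonnegative $a=(a_j)_{j\in U}$ we define
$$[a]=\Big\|\sum_{j\in S}\frac{a_j}{q_j}\Big\|_2,\qquad\chi=[\mu],\qquad\chi'=\Big\|\sum_{j\in S}\frac{\mu_j}{\sqrt{q_j}}\Big\|_2,\qquad\beta=1+\frac{8\chi}\gamma .$$

A *timetable* is a cyclic sequence of $N$ rounds. Round $n$ has length $\Delta_n$ and consists of a *block* of length $b_n$ followed by a lap. It carries a number $d_n$ and a set $S_n\subseteq U$, and these sets cover $U$. Let $Y_{jn}$ be the time from the start of the last earlier round whose set contains $j$ to the start of round $n$. We require:

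- **(T1)** $b_n\ge d_n+\sum_{j\in S_n}\mu_j(Y_{jn}+b_n)$.
- **(T2)** Each stop for $j\in F$ lasts $\mu_j$ times the time from the end of the previous stop for $j$ to its own end.

**Lemma 5.** *Suppose $\beta\chi'\le\eta/60$, and put $\Theta=\beta(\|d\|_2+L)/\eta$. Draw $N$ independent requests $(\tilde S_n,d_n)$. On an event $\Omega_N$ whose probability tends to 1, there is a timetable with $S_n\subseteq\tilde S_n$ and period $T'\ge Nd_0/\eta$ such that, for all nonnegative $a$,*
$$\langle\Delta_n\rangle\lesssim\Theta,\qquad\Big\langle\sum_{j\in S_n}a_jY_{jn}\Big\rangle\lesssim[a]\,\Theta .$$
*Here $\langle Z_n\rangle^2=\limsup_N\frac1N\mathbb E\big[\mathbf 1_{\Omega_N}\sum_{n\le N}Z_n^2\big]$.*

*Proof. Step 1: trimming the requests.* Let $\Sigma=\sum_{i\in S}\mu_i/\sqrt{q_i}$. Delete $j$ from $S$ whenever $\sqrt{q_j}\,\Sigma>2\chi'$. By Markov's inequality this has probability at most $q_j/4$. The remaining targets have total weight at most $2\chi'\le\eta/30$.

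Now divide $d$ and the weights on $U$ by $1-2\chi'$. The equation
$$b_n=d_n+\sum_{j\in S_n}\mu_jY_{jn} \tag{7}$$
for the new data implies (T1) for the old data. These changes multiply $d$, $\beta$, $\chi'$ and every $[a]$ by at most 2, and lower $\eta$ by at most a third. It therefore suffices to solve (7) and (T2) under the hypothesis $\beta\chi'\le\eta/10$.

*Step 2: a schedule started at time zero.* We first solve the equations successively for $n\ge1$, with all durations equal to zero for $n\le0$. Write $\|Z\|_*=\max_{n\le N+1}\|Z_n\|_2$. All such norms below are finite.

Rule (T2) is linear and shift invariant, and the stops take at most a fraction $1-\gamma$ of the time up to the end of any round. Hence
$$\Delta=\phi*b+f,\qquad\phi\ge0,\quad\sum_k\phi(k)\le1/\gamma,\quad0\le f_n\le L/\gamma, \tag{8}$$
where $\phi$ and $f$ are deterministic and $*$ is convolution.

Let $\xi_{jn}$ be the indicator of $j\in S_n$. The variables $Y_{jn}$ depend only on requests before round $n$. Thus $\zeta_{jn}=(\xi_{jn}-q_j)Y_{jn}$ are martingale differences, and
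$$Y_{j,n+1}=(1-q_j)Y_{jn}+\Delta_n-\zeta_{jn}.$$
With $g_j(k)=q_j(1-q_j)^{k-1}$ for $k\ge1$, this gives
$$q_jY_j=g_j*\Delta-g_j*\zeta_j,\qquad\sum_kg_j(k)=1,\qquad\sum_kg_j(k)^2=\frac{q_j}{2-q_j}\le q_j. \tag{9}$$
Put $y_j=\|q_jY_j\|_*$. By orthogonality, $\|g_j*\zeta_j\|_*^2\le\frac{1-q_j}{2-q_j}y_j^2\le y_j^2/2$. Hence $y_j\le4\|g_j*\Delta\|_*$.

For $a\ge0$ we have
$$\Big\|\sum_ja_j\zeta_j\Big\|_*^2\le\Big\|\sum_ja_j\xi_jY_j\Big\|_*^2\le\sum_{i,j}\frac{a_iy_i}{q_i}\frac{a_jy_j}{q_j}\,\mathbb P(i,j\in S)=[(a_jy_j)_j]^2. \tag{10}$$
The first inequality holds because subtracting a conditional expectation does not increase the $L^2$ norm. The second uses independence and Cauchy–Schwarz.

Write (7) as $b=d+\Lambda+\zeta$, where $\Lambda=\sum_j\mu_jq_jY_j$ and $\zeta=\sum_j\mu_j\zeta_j$. Let
$$\psi=(\|d\|_2+L+\|\Lambda\|_*)/\gamma .$$
Orthogonality gives $\|g_j*\zeta\|_*\le\sqrt{q_j}\,\|\zeta\|_*$. Since convolutions commute, (8) yields
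$$\|g_j*\Delta\|_*\le\psi+\sqrt{q_j}\,\|\zeta\|_*/\gamma .$$
By (10), $\|\zeta\|_*\le4\chi\psi+4\chi'\|\zeta\|_*/\gamma$. As $\chi'\le\gamma/10$, we get $\|\zeta\|_*\le8\chi\psi$. Consequently
$$\|g_j*\Delta\|_*\le\psi+\beta\sqrt{q_j}\,\psi,\qquad y_j\le4\beta\psi,\qquad\|\Delta\|_*\le\beta\psi. \tag{11}$$

It remains to bound $\psi$. By (9), $\Lambda=\sum_j\mu_jg_j*\Delta-\sum_j\mu_jg_j*\zeta_j$. Since $\sum_j\mu_j\sqrt{q_j}=\mathbb E\sum_{j\in S}\mu_j/\sqrt{q_j}\le\chi'$, the first sum has norm at most $(\gamma-\eta)\psi+\beta\chi'\psi$.

In the second sum, different lags $k$ are orthogonal. Apply (10) with $a_j=\mu_jg_j(k)$ and sum over $k$, using $\sum_kg_i(k)g_j(k)\le\sqrt{q_iq_j}$. The norm is at most $4\beta\chi'\psi$. Therefore
$$\gamma\psi\le\|d\|_2+L+(\gamma-\eta+5\beta\chi')\psi ,$$
and $\psi\le2(\|d\|_2+L)/\eta$. With (10) and (11), this proves both bounds of the lemma in the norm $\|\cdot\|_*$, uniformly in $N$.

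*Step 3: making the schedule periodic.* Let $\Omega_N$ be the event that $S_1,\dots,S_N$ cover $U$. On this event, collect the durations of all blocks, moves and stops in a vector $\tau$. The cyclic equations read $\tau=\tau^{\rm fix}+Q\tau$, with $Q\ge0$. For each target, the intervals in (7) or (T2) partition the period. Thus every column of $Q$ sums to $1-\eta$. There is a unique solution, it is nonnegative, and $T'=\sum_n(d_n+L)/\eta$.

The solution of Step 2 satisfies $\tau^0=\tau^{\rm fix}+Q^0\tau^0$, where $Q^0\le Q$ omits the parts of intervals that precede time zero. The entries of $(Q-Q^0)\tau^0$ sum to at most $Y^*=\Delta_N+\sum_{j\in U}Y_{j,N+1}$, computed in Step 2. Hence
$$\tau-\tau^0=(I-Q)^{-1}(Q-Q^0)\tau^0$$
is nonnegative, with sum at most $Y^*/\eta$. The sequences $\Delta_n$ and $\xi_{jn}Y_{jn}$ therefore change by at most $2Y^*/\eta$ in $\ell^1$. Since $\|Y^*\|_2$ is bounded in $N$, this does not affect $\langle\cdot\rangle$. ∎

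For a random cycle built on this timetable, let $G_j'$ be the average of $X_j$, and put $\bar G_j=\limsup_N\mathbb E[\mathbf 1_{\Omega_N}G_j']$.

**Corollary 1.** *In Lemma 5, suppose $\Theta\lesssim H\le d_0/\eta$ and $\mu_j=\rho_j$ on $F$. Let a path follow the timetable, making the stops for $j\in F$ at $x_j$. For each $j\in S_n$, let block $n$ contain a dip delivering at least $\rho_j(Y_{jn}+b_n)$. Then $X_j$ vanishes at the end of each of these stops. Moreover, $\bar G_j\lesssim H$ on $F$ and $\bar G_j\lesssim H/q_j$ on $U$.*

*Proof.* The time between the ends of consecutive stops is at most $\Delta_{n-1}+\Delta_n$ on $F$, and at most $Y_{jn}+b_n$ on $U$. Apply Lemmas 1(a) and 5, using $T'\ge NH$. The $j$th unit vector $a$ has $[a]=q_j^{-1/2}$. ∎

## VI. Constructing the Draining Cycle

We fix $\theta=10^{-7}$ and distinguish two cases. In the first, the agent can afford to return to $x_1$ in every round.

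**Proposition 3.** *If $\rho_1\ge\frac14$ or $G\ge\theta r$, there are random draining cycles with $\bar G_j\lesssim(\kappa+\varepsilon^{-2})G_j$ for all $j$.*

*Proof.* **Weights.** Put $H=\theta^{-2}(\kappa+\varepsilon^{-2})G$. For $j\ge2$, let $\hat P_j=\max\{P_j,H\}$ and $z_j=\omega_j(\rho_j\hat P_j)$. By concavity and (3),
$$\sum_{j\ge2}z_j/\hat P_j\le6\varepsilon. \tag{12}$$
Call $j\ge2$ *slow* if $P_j>H$, and *shallow* if $P_j\le H$ and $z_j<\theta r_j$. Let $U$ consist of the slow and shallow targets, and $F$ of all others, including target 1. Set
$$\mu_j=\rho_j\ \text{ on }F,\qquad\mu_j=\rho_j+3\theta z_j/\hat P_j\ \text{ on }U.$$
Then $\varepsilon/2\le\eta\le\varepsilon\le\gamma$. Since $\max\{1,\sqrt y\}\le\theta^{-1}+\theta y$, Lemma 1(b) shows that for $j\in U$,
$$\text{a dip delivering }\rho_jt\text{ takes time at most }\mu_jt+3z_j/\theta. \tag{13}$$
A shallow target has $\rho_jH=z_j^2/r_j\le\theta z_j$. By (12), the shallow targets have total weight at most $24\theta\varepsilon$. Also by (12), $\sum_{j\in F\setminus\{1\}}r_j\le6\varepsilon H/\theta$.

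**Requests.** Draw independent samples of sizes $h=G/\gamma^2\le H$ and $H$. Let $S$ consist of the slow targets marked by the first and the shallow targets marked by the second. By (5), shallow targets have $q_j\ge\frac12$, and slow targets have
$$h/(2P_j)\le q_j\le(\theta\varepsilon/\gamma)^2 .$$
Apply (6) to the sum $Z_e\le Z_e^*$ of $\mu_jP_j$ over the slow targets marked by a copy. Lemma 3 gives $\frac1T\sum_e\mathbb EZ_e\le\gamma$. With (4), the slow targets contribute at most
$$\frac2h\big(h\gamma+\sqrt{112hG}\big)\le24\gamma$$
to $\chi$, and hence at most $24\theta\varepsilon$ to $\chi'$. The shallow targets contribute at most $48\theta\varepsilon$ to each. So $\beta\le201$ and $\chi'\le72\theta\varepsilon$, and the hypothesis of Lemma 5 holds.

**Travel.** We claim that every excursion satisfies
$$r_1\lesssim\varepsilon H+u_e. \tag{14}$$
If $\rho_1\ge\frac14$, this follows from Lemma 2(a). Otherwise $G\ge\theta r$, and we use (3). The targets $j\ge2$ with $c_j\le r_j$ have $\rho_j\le\omega_j(c_j)/P_j$, so their total load is at most $6\varepsilon$. The remaining ones satisfy $\sum1/P_j\le6\varepsilon/r$. By Cauchy–Schwarz, their total load is at most $\sqrt{24\varepsilon G/r}$. Thus
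$$\tfrac34\le1-\rho_1\le7\varepsilon+\sqrt{24\varepsilon G/r}.$$
Either $\varepsilon\ge\frac1{28}$ or $\varepsilon G\ge r/96$. In both cases $r\lesssim\varepsilon G$, so $r_1\le\kappa r\lesssim\varepsilon H$.

The *route* of a nonempty collection of copies starts at $x_1$ and goes radially to $\partial D_1$. It goes once around that circle, following each copy's track out and back on the way, and returns to $x_1$. For the empty collection it stays at $x_1$. By (14) and Lemma 2(d), its length is $\lesssim\varepsilon H+\sum u_e$. For a sample of size at most $H$, (6) gives
$$\Big\|\sum u_e\Big\|_2\le\varepsilon H+\sqrt{4GH}\lesssim\varepsilon H .$$

Take the route of a sample of size $H$, and extend it radially to the centers of the marked targets in $F$. Its expected length is $\lesssim\varepsilon H$, and by (5) it reaches each center in $F$ with probability at least $\frac12$. Lemma 4 yields a polygonal tour of these centers of length $\lesssim\varepsilon H$. On each leg, replace chords of other discs by boundary arcs. This costs a factor of at most $\pi/2$.

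**The cycle.** In each block the agent follows the route of the two samples together, dipping once into each $j\in S_n$. Spare time is spent at $x_1$ at the start of the block.

If $F=\{1\}$, the lap is a stop at $x_1$. Otherwise, let the route meet $\partial D_1$ at the point where the tour leaves $D_1$, and end the block there, also when the samples are empty. In that case $r_1$ is at most the tour length. The lap then completes the tour and ends with the stop at $x_1$.

By (13) and (T1), the dips of Corollary 1 fit into the block if
$$d=C_1\Big(\varepsilon H+\sum u_e+\sum_{j\in S}z_j\Big)$$
for a large absolute constant $C_1$. The shallow part of the last sum is at most $6\varepsilon H$. By (4), (6) and Lemma 2(c), its slow part has $L^2$ norm at most $4\varepsilon h+\sqrt{112hG}\lesssim\varepsilon H$. Hence $\|d\|_2+L\lesssim\varepsilon H$ and $\Theta\lesssim H$. We may take $d_0=\varepsilon H$.

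Every visit contains a stop of a dip or of a lap, so Corollary 1 shows that the cycle is draining. For slow targets it gives $\bar G_j\lesssim HP_j/h\le12HG_j/G$. For all others, $\bar G_j\lesssim H\le HG_j/G$. ∎

In the second case, the original agent is nearly always close to $D_1$. The new cycle must keep $X_1$ at zero for most of each round.

**Proposition 4.** *If $\rho_1<\frac14$ and $G<\theta r$, there are random draining cycles with $\bar G_j\lesssim\kappa G_j$ for all $j$.*

*Proof.* Put $h=\frac13\min\{G_2/\theta,r\}$. By Lemma 2(b),
$$\rho-\rho_1\le2G/r\le G/h\le3\theta. \tag{15}$$
Call target 2 *urgent* if $G_2<\theta r$. Let $U=\{2,\dots,M\}$. Let $V=U\setminus\{2\}$ if target 2 is urgent, and $V=U$ otherwise.

**Pieces.** By repeating the period, assume $T\ge r$. Cut it into equal half-open windows of length between $r/2$ and $r$. Each excursion of length at least $r$ is a *long piece*. The shorter excursions that start in one window, together with the time between them, form a *short piece*, of length at most $2r$. The pieces are disjoint. Discard those that visit no target of $V$, and let $m\le3T/r$ be the number remaining. We claim that
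$$mr^2\lesssim hT. \tag{16}$$

This is clear unless target 2 is urgent, and Lemma 2(a) handles the long pieces. For short pieces, note that three disjoint discs of radii at least $r$ cannot all lie within distance $r/7$ of a point. Otherwise, shrinking them to radius $r$ would give three centers within $8r/7$ of the point. Two of these would be at distance at most $8\sqrt3\,r/7<2r$.

So whenever the agent is in $D_j$ with $j\ge3$, it is at least $r/7$ away from $D_1$ or from $D_2$. Then $X_1+X_2\ge r/14$ for the next $r/14$ time units. Choose one such interval for each short piece. These intervals have bounded overlap, so their number is $\lesssim(G+G_2)T/r^2$. This proves (16).

Let $\lambda_e^2$ be the sum of the squared lengths of the excursions in piece $e$. Then $\sum_e\lambda_e^2\le4GT$. Also $\sum_jw_{ej}\le\lambda_e$, where the sum runs over $j\ge2$. For a short piece this holds because the sum is at most both $2r$ and $\lambda_e^2/(2r)$.

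We now define $P_j$, $c_j$ and the marks for $j\in V$ by applying Lemma 3 to the pieces. With (16), this gives
$$P_j\lesssim G_j+h\lesssim G_j,\qquad\sum_{j\in V}\rho_j^2P_j\le4G.$$

**Requests.** Pick at most one piece, each with probability $h/T$. This is possible since $mh\le T$. Let $S$ consist of the targets marked by a copy of that piece, together with target 2 if it is urgent. For $j\in V$ we have $q_j\ge3h/(4P_j)$. Adding squared means and variances as in (4) gives
$$\Big\|\sum_{j\in S\cap V}\frac{\rho_j}{q_j}\Big\|_2^2\le\frac{16}{9h}(4G+4G)\le\frac{15G}h. \tag{17}$$
Take $F=\emptyset$ and no lap. Set $\mu_j=2\rho_j$ on $V$, and $\mu_2=2\rho_2+2\theta$ if target 2 is urgent. Then $\gamma=1$, $\eta\ge1-8\theta$ and $\chi'\le\chi\le2\sqrt{45\theta}+8\theta$. The hypothesis of Lemma 5 holds.

Let $\lambda_n=\lambda_e$ if round $n$ picks $e$, and $\lambda_n=0$ if it picks nothing. Each disc visited by a piece contains a disc of radius $r$ within distance $2r$ of the piece's path. Comparing areas gives
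$$|S_n|\lesssim1+\lambda_n/r. \tag{18}$$

**The cycle.** Let $K'=\{p_1\ge2\rho_1\}$. Its distance to $\partial D_1$ is at most $2\rho_1r_1$, which is at most 8 times the length of any excursion. Each round starts and ends at the point of $K'$ nearest to $x_2$, and spare time is spent there.

A *sortie* leaves $K'$ radially, follows a track out and back with some dips, and returns to $K'$. For a long piece, one sortie serves all of $S_n\cap V$. For a short piece, each of the boundedly many targets in $S_n\cap V$ gets its own sortie, along an excursion of the piece that visits it. Between sorties the agent moves within $K'$. These moves take time $\lesssim\kappa r$. Travel outside $K'$, excluding dips, takes time $\lesssim\lambda_n$.

An urgent target 2 gets a direct sortie from the starting point in every round, passing around other discs. Its travel time is at most $\pi\delta$, where $\delta=\operatorname{dist}(K',D_2)$. Every excursion that visits 2 has length at least $\delta/9$. By (3) and Lemma 3 for excursions, there are at least $T/(16G_2)$ of them. Lemma 2(a) now gives $\delta^2\lesssim GG_2\le Gh$. If target 2 is not urgent, put $\delta=0$.

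After each sortie the agent waits in $K'$ for as long as the sortie took. In $K'$, $X_1$ falls at rate at least 1 until it vanishes. Thus every visit to 1 drains it.

A dip delivering $\rho_jt$ takes time at most $\rho_jt+3\kappa r$. For an urgent target 2, it takes at most $(\rho_2+\theta)t+5G/\theta$, because $\rho_2r_2\le2G$. By (18) and (T1), the round fits into its block if
$$d_n=C_2\kappa\big(h+\lambda_n+r\,\mathbf 1_{\{\lambda_n>0\}}\big)$$
for a large absolute constant $C_2$. By (16), $\|d\|_2\lesssim\kappa h$. Corollary 1 applies with $H=d_0=\kappa h$, so the cycle is draining. It gives $\bar G_j\lesssim\kappa P_j\lesssim\kappa G_j$ on $V$, and $\bar G_2\lesssim\kappa h\lesssim\kappa G_2$ if target 2 is urgent.

**The cost of target 1.** Let $a_n$ be the time spent outside $K'$ in round $n$. The round contributes at most $a_n^2$ to $\int X_1$. Put $W_{jn}=\rho_j(Y_{jn}+\Delta_n)$ and $W_n=\sum_{j\in S_n}W_{jn}$. By Lemma 1(b),
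$$a_n\lesssim\delta+\lambda_n+W_n+\sum_{j\in S_n}\sqrt{r_jW_{jn}} .$$
Cauchy–Schwarz and (18) give
$$a_n^2\lesssim\delta^2+\lambda_n^2+W_n^2+\kappa\lambda_nW_n+\sum_{j\in S_n}r_jW_{jn}.$$
Summed over a period, the last term is at most $2T'\sum_{j\ge2}r_j\rho_j\le4GT'$. We have $\langle\lambda_n\rangle^2\le4Gh$. By Lemma 5, (15) and (17),
$$\langle W_n\rangle\lesssim H\sqrt{G/h}=\kappa\sqrt{Gh}.$$
Since $T'\ge NH$, we conclude that $\bar G_1\lesssim G+\kappa^2Gh/H\lesssim\kappa G$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for all $0<\rho<1$ and $\kappa\ge1$,*
$$\Pi(\rho,\kappa)\le C\Big(\kappa+\frac1{(1-\rho)^2}\Big).$$
*Consequently $\Pi(\rho,1)$ has order $(1-\rho)^{-2}$ on all of $0<\rho<1$. For every fixed $\rho_0>0$, $\Pi(\rho,\kappa)$ has order $\kappa+(1-\rho)^{-2}$, uniformly in $\rho_0\le\rho<1$ and $\kappa\ge1$.*

*Proof.* Start from any cycle, with cost $J$. Propositions 3 and 4 give random draining cycles with $\sum_jA_j\bar G_j\lesssim(\kappa+\varepsilon^{-2})J$. Since $\mathbb P(\Omega_N)\to1$, for large $N$ some outcome in $\Omega_N$ has cost $\lesssim(\kappa+\varepsilon^{-2})J$. The last two claims follow from Theorem 1 and $1+\rho^2/\varepsilon^2\ge1/(2\varepsilon^2)$. ∎

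## VII. Conclusion and Future Work

With comparable ranges and a load bounded away from one, the draining rule loses only a constant factor, however many targets there are. Outside that regime, every planner restricted to draining cycles can be arbitrarily far from optimal, whichever visiting sequence it uses. This includes the scheme of [3].

Theorem 2 is an existence result with a large constant. It concerns the draining cycle of least average uncertainty and gives no guarantee for the one of least period. The joint limit $\rho\to0$, $\kappa\to\infty$ remains open, with our bounds of orders $1+\rho\kappa$ and $\kappa$. Both examples use very different removal rates $B_i$, and we do not know whether equal rates make the price bounded. It would also be useful to know whether the leading constant in Proposition 1 is sharp as $\rho\to1$.
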